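\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Reaching the Pareto Optimal Equitable Allocation\\
of Homogeneous Divisible Goods by Local Descent\\
for Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $m$ homogeneous divisible items is to be shared by $n$ players who have linear utilities and value every item positively. For three players, Dall'Aglio, Di Luca and Milone find the Pareto optimal equitable allocation by descending along the graph of the Pareto faces, and they prove that the descent is finite. We show that both their rules can take order $m^2$ steps. We then give two descents that work for any $n$, start from any face, and use only information on the faces already visited. The first is randomized and takes at most $2^{O(n)}m$ steps in expectation, which is the optimal order for every fixed $n$. The second is deterministic. When the normalized valuations are multiples of $1/P$, it takes $O(mn^5\log^2P)$ steps and runs in polynomial time.
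\end{abstract}

\section{The Problem}

Let $N=\{1,\dots,n\}$ be a set of players and $M=\{1,\dots,m\}$ a set of homogeneous divisible items, with $n,m\ge2$. Item $j$ is worth $a_{ij}$ to player $i$. An allocation is a nonnegative matrix $\X=(x_{ij})$ whose columns add up to one, and it gives player $i$ the utility $a_i(\X)=\sum_ja_{ij}x_{ij}$. We write $a(\X)$ for the vector of utilities. Two assumptions are in force in every statement of the paper.
\begin{description}
\item[Normalization] $\sum_{j\in M}a_{ij}=1$ for every $i\in N$.
\item[Mutual absolute continuity (MAC)] $a_{ij}>0$ for all $i\in N$, $j\in M$.
\end{description}
The allocation we look for has two properties.
\begin{description}
\item[Pareto Optimality (PO)] No allocation is at least as good for all the players and better for one of them.
\item[Equitability (EQ)] All the players obtain the same utility.
\end{description}

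For two players such an allocation is produced by the Adjusted Winner procedure \cite{bt96}. For three players, Dall'Aglio, Di Luca and Milone \cite{ddm} arrange the faces of the Pareto boundary in a graph, and attach to each face the level $g$ at which its plane meets the egalitarian ray. They prove that a local minimum of $g$ is global, and that two rules for moving to a better adjacent face reach the PO-EQ allocation in finitely many steps (Theorems 7--9 in \cite{ddm}). The only bound on the steps that follows is the number of faces. This can be $m(m+1)/2$ for three players, and $\binom{m+n-2}{n-1}$ for $n$ players (see \cite{ds04}).

We replace finiteness with the following bounds. A descent is called \emph{local} if it chooses each move from what it has seen at the faces visited so far (Definition \ref{def:local}). In particular, it cannot compute the optimum from the full matrix and then steer towards it.
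\begin{enumerate}[(a)]
\item A randomized local descent takes at most $2^{O(n)}m$ steps in expectation, from any face and whatever the valuations (Theorem \ref{th:rand}).
\item A deterministic local descent takes $O(mn^5\log^2P)$ steps from any face, if each player expresses her valuations by distributing $P$ whole points (Theorem \ref{th:det}). It runs in polynomial time on rational data, with $n$ part of the input.
\item On some instances every path to the optimum needs $(m-1)(n-1)$ steps (Proposition \ref{prop:lower}), and the two rules of \cite{ddm} can take order $m^2$ steps with three players (Theorem \ref{th:quad}).
\end{enumerate}
Hence, for every fixed $n$, the best worst-case expected length of a local descent is $\Theta(m)$. The bound in (a) is exponential in $n$ and the bound in (b) depends on $P$. We do not prove one bound that is free of both defects.

These are results about descents on the graph. The allocation itself solves a linear program, and methods that do not follow the graph compute it in linear time for fixed $n$ \cite{z84} and, by recent work, in strongly polynomial time in general (see \cite{ltf26}). The closest results on paths that we know come from network optimization. In logarithmic coordinates our graph is that of a dual transportation polyhedron, so its diameter is at most $(m-1)(n-1)$ by a theorem of Balinski \cite{b84}. His paths, however, use their endpoint and need not decrease $g$. Polynomial dual simplex rules exist for ordinary flows \cite{opt93} and for generalized circulations \cite{gjl02}. In those problems a variable enters at most two balance constraints, while here the common utility level enters $n$ of them. The randomized rules for general linear programs \cite{k92,msw96} have subexponential bounds.

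\section{Geometrical Framework}

\subsection{Supporting hyperplanes of the Partition Range}

The Partition Range, or Individual Pieces Set \cite{b05}, is the polytope $IPS\subset\R^n$ of all the vectors $a(\X)$. A \emph{weight vector} is a vector $\gamma\in\R^n$ with positive entries, and proportional weight vectors are identified. We set
\[
p_j(\gamma)=\max_{i\in N}\gamma_ia_{ij},\qquad
g(\gamma)=\frac{\sum_jp_j(\gamma)}{\sum_i\gamma_i},\qquad
E(\gamma)=\{ij:\gamma_ia_{ij}=p_j(\gamma)\},
\]
and we call $p_j$ the \emph{price} of item $j$. Normalization gives $g\le1$. Every allocation satisfies
\begin{equation}\label{eq:weak}
\sum_i\gamma_ia_i(\X)\le g(\gamma)\sum_i\gamma_i,
\end{equation}
with equality exactly when $\X$ is supported on $E(\gamma)$. Such allocations are PO, and their values form a face $F(\gamma)$ of $IPS$.

\begin{theo}\label{th:known} (See Proposition 6.1 in \cite{d01}.)
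Let $g^*=\max_{\X}\min_ia_i(\X)$. Then $\inf_\gamma g(\gamma)=g^*$. If $g(\gamma)=g^*$, the PO-EQ allocations exist, their value is $g^*(1,\dots,1)$, and this point lies in $F(\gamma)$.
\end{theo}
\begin{proof}
The first claim is the minimax theorem. If $g(\gamma)=g^*$ and $\min_ia_i(\X)=g^*$, then \eqref{eq:weak} is an equality and every $a_i(\X)$ equals $g^*$. So $\X$ is PO-EQ, and it dominates every equitable allocation with a different value.
\end{proof}

\subsection{The dispute graph}

In the Radon-Nikodym set \cite{w85,b05}, the vector $\gamma$ is drawn as the point $\beta$ of the unit simplex with $\beta_i$ proportional to $1/\gamma_i$. For three players, the picture shows which items are disputed at $\beta$, and by whom. For more players we record the same information in a graph.

\begin{defin}
The {\bf dispute graph} $D(\gamma)$ is the bipartite graph whose nodes are the players and the items and whose edge set is $E(\gamma)$. A set $S$ of nodes is {\bf closed} if, with each of its items, it contains all the neighbors of that item. Its {\bf excess} is
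\[
\ex(S)=\sum_{j\in S\cap M}p_j(\gamma)-g(\gamma)\sum_{i\in S\cap N}\gamma_i .
\]
\end{defin}
The set of all nodes has excess zero. An edge \emph{crosses} $S$ if exactly one of its ends lies in $S$.

\section{Pareto faces and dispute graphs}

The next description is standard in tropical convexity \cite{ds04}. For $n=3$ it yields the six shapes classified in \cite{ddm}.

\begin{prop}\label{prop:faces}
\begin{enumerate}[(i)]
\item If $D(\gamma)$ has $c$ components, then $F(\gamma)$ has dimension $n-c$.
\item $F(\gamma)$ and $F(\gamma')$ meet if and only if every item has an edge in $E(\gamma)\cap E(\gamma')$. In that case $E(\mu)=E(\gamma)\cap E(\gamma')$ and $F(\mu)=F(\gamma)\cap F(\gamma')$ for every $\mu$ in the open segment from $\gamma$ to $\gamma'$.
\end{enumerate}
\end{prop}
\begin{proof}
$(i)$ After the $i$-th coordinate is multiplied by $\gamma_i$, the face becomes the Minkowski sum $\sum_jp_j\conv\{\mathbf e_i:ij\in E(\gamma)\}$. Its direction space is spanned by the differences $\mathbf e_i-\mathbf e_k$ of unit vectors, for players $i,k$ with a common neighbor. Every component contains a player, so this space has dimension $n-c$.

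$(ii)$ The vector $a(\X)$ lies in both faces exactly when $\X$ is supported on both edge sets. If $\gamma_ia_{ij}$ and $\gamma'_ia_{ij}$ have a common maximizer $i$, the maximizers of a positive combination of them are the common maximizers.
\end{proof}

A \emph{Pareto face} is a face $F(\gamma)$ of dimension $n-1$, that is, one with $D(\gamma)$ connected. It determines $\gamma$.

\section{The graph of the Pareto Boundary}

The vertices of the graph $\G$ are the Pareto faces, which we identify with their weight vectors. Two vertices are joined by an \emph{arc} if their faces meet in dimension $n-2$. By Proposition \ref{prop:faces}, this happens when the common edges of the two dispute graphs leave exactly two components, each containing a player. On the segment between two adjacent vertices $g$ is a ratio of linear functions, hence monotone. For $n=3$, $\G$ is the graph of \cite{ddm}.

\begin{defin}\label{def:local}
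A {\bf descent} is a procedure that follows arcs of $\G$ and strictly decreases $g$ at every step. It is {\bf local} if it selects each arc before seeing its other end, using only random bits, the vertices $\gamma$ visited so far, their sets $E(\gamma)$, and the valuations $a_{ij}$ with $ij$ in one of these sets.
\end{defin}

All our steps have the following form, which is a dual simplex step.

\begin{lem}\label{lem:move}
Let $\gamma$ be a vertex and let $\ex(S)>0$. Suppose that $S$ and its complement induce connected subgraphs of $D(\gamma)$. Then
\begin{equation}\label{eq:tau}
\tau=\max\{\gamma_ka_{kl}/p_l(\gamma):k\in N\setminus S,\ l\in M\cap S\}
\end{equation}
lies in $(0,1]$, and $\tau<1$ if and only if $S$ is closed. In that case, multiplying the weights in $S$ by $\tau$ gives an adjacent vertex $\gamma'$ with $g(\gamma')<g(\gamma)$. The set $E(\gamma')$ consists of the edges of $E(\gamma)$ that do not cross $S$ and of the pairs that attain \eqref{eq:tau}.
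\end{lem}
\begin{proof}
The set $S$ contains an item. Its complement has negative excess, so it contains a player. The claims on $\tau$ now follow from MAC and the definitions.

Let $\tau<1$. An item in $S$ has all its neighbors in $S$, so by \eqref{eq:tau} its price is multiplied by $\tau$. An item outside $S$ has a neighbor outside $S$, by connectedness, and keeps its price. This gives the description of $E(\gamma')$. Hence $D(\gamma')$ is connected, and the common edges leave two components, $S$ and its complement, each with a player. Finally,
\[
\sum_jp_j(\gamma')-g(\gamma)\sum_i\gamma'_i=-(1-\tau)\ex(S)<0.\qedhere
\]
\end{proof}

We need the local-to-global principle of \cite{ddm} for $n$ players, in a form that keeps some disputes fixed. It is an instance of the usual optimality criterion of the simplex method.

\begin{theo}\label{th:locglob}
Let $\gamma$ be a vertex and $E_0\subseteq E(\gamma)$. The following are equivalent.
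\begin{enumerate}[(i)]
\item Some weight vector $\mu$ has $E_0\subseteq E(\mu)$ and $g(\mu)<g(\gamma)$.
\item Some closed set of positive excess is crossed by no edge of $E_0$.
\item Some vertex $\gamma'$ adjacent to $\gamma$ has $E_0\subseteq E(\gamma')$ and $g(\gamma')<g(\gamma)$.
\end{enumerate}
Moreover, an arc as in (iii) can be selected locally.
\end{theo}
\begin{proof}
Assume $(i)$, and put $\theta_i=\mu_i/\gamma_i$ for the players and $\theta_j=p_j(\mu)/p_j(\gamma)$ for the items. Then $\theta_i\le\theta_j$ for $ij\in E(\gamma)$, with equality on $E_0$, and
\[
\int_0^\infty\ex(\{v:\theta_v>s\})\,ds=\sum_jp_j(\mu)-g(\gamma)\sum_i\mu_i<0 .
\]
Hence some set $\{v:\theta_v\le s\}$ satisfies $(ii)$.

Let $S$ satisfy $(ii)$. One of its components also does, so we may assume that $S$ is connected. Some component $C$ of its complement has negative excess. The complement of $C$ is connected, because $S$ and $D(\gamma)$ are. It satisfies $(ii)$, because every edge that leaves $C$ ends in $S$. Lemma \ref{lem:move}, applied to this set, gives $(iii)$. These choices use only $D(\gamma)$, the weights and the prices. Clearly $(iii)$ implies $(i)$.
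\end{proof}

With $E_0=\varnothing$, we see that a vertex with no better neighbor has $g(\gamma)=g^*$. We call such a vertex \emph{optimal}. At an optimal vertex, a PO-EQ allocation is found by one maximum flow computation on $D(\gamma)$: item $j$ supplies $p_j$, player $i$ demands $g(\gamma)\gamma_i$, and the flow on $ij$ is $p_jx_{ij}$. At any other vertex this flow problem is infeasible.

The next bound is the sharpness of Balinski's theorem \cite{b84}, arranged so that the far vertex is the optimal one.

\begin{prop}\label{prop:lower}
For all $n,m\ge2$ there is an instance, with valuations that are multiples of $1/(2n^2m^2)$, in which some vertex is at distance at least $(m-1)(n-1)$ from every optimal vertex.
\end{prop}
\begin{proof}
Let $a_{ij}=(1+ij)/(2n^2m^2)$ for $j\ge2$, and let $a_{i1}$ be fixed by normalization. Then $a_{i1}>1-1/n$, and $a_{i1}$ decreases with $i$. For $i<k$ and $j<l$ we have $a_{ij}a_{kl}>a_{il}a_{kj}$, so no set $E(\gamma)$ contains both $il$ and $kj$. At a vertex, $E(\gamma)$ has at least $m+n-1$ elements, and it is therefore a monotone lattice path from $(1,1)$ to $(n,m)$. The paths of adjacent vertices differ in one cell, so a step changes $\sum_{ij\in E(\gamma)}i$ by one.

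The vertex with $\gamma_i=1/a_{im}$ has the path made of the first row and the last column. Since $g^*\ge1/n$, a PO-EQ allocation gives every player a share of item 1. An optimal vertex therefore has the path made of the first column and the last row. The two sums differ by $(m-1)(n-1)$.
\end{proof}

\section{Algorithms}

\subsection{The two rules for three players}

The simple rule of \cite{ddm} moves to the adjacent vertex with the lowest $g$. The steepest descent rule takes the arc on which the derivative of $g$ is most negative. Each arc keeps the ratio of two weights fixed, and the derivative along it is taken per unit change of the coordinate $\beta_i$ of the third player. Both rules stop within $m(m+1)/2$ steps, and this order is attained.

\begin{theo}\label{th:quad}
For every integer $q\ge2$ there is an instance with three players and $m=5q+6$ items, and a starting vertex from which both rules take at least $2q(q+1)$ steps.
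\end{theo}
\begin{proof}
Put $\sigma_r=4^{-r}$ and $\eta=1/(3q)$, and let $\varepsilon>0$ be small in terms of $q$. We look at the weights $\gamma=(2e^{\varepsilon s},2e^{\varepsilon t},1)$ with $(s,t)$ in the square $[-1,q+2]^2$. A line of \emph{size} $w$ is represented by one item:
\begin{center}
\begin{tabular}{lll}
\toprule
line & valuations & price on the square\\
\midrule
$s=c$ & $w\,(1/2,\ 1/4,\ e^{\varepsilon c})$ & $w\,e^{\varepsilon\max(s,c)}$\\
$t=c$ & $w\,(1/4,\ 1/2,\ e^{\varepsilon c})$ & $w\,e^{\varepsilon\max(t,c)}$\\
$s-t=c$ & $w\,(1/2,\ e^{\varepsilon c}/2,\ 1/2)$ & $w\,e^{\varepsilon\max(s,t+c)}$\\
\bottomrule
\end{tabular}
\end{center}
For $k=1,\dots,q$, take the line $s=k$ with size $\sigma_{2k-2}-\sigma_{2k}$ and the line $t=k$ with size $\sigma_{2k-1}-\sigma_{2k+1}$. With size $\varepsilon$, take the lines $s=0$ and $t=0$, the lines $s=k+\eta$ and $t=k+\eta$ for $k=0,\dots,q$, and the diagonals $s-t=l/q$ for $l=1,\dots,q-1$. Let $w_0$ be the total size, and let $b=(-\sigma_0/2,\,-\sigma_1/2,\,\sigma_0+\sigma_1-w_0)$.

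For each player $i$ add an item that is worth $\Omega+b_i$ to her and has values in $(0,\Omega/10]$ for the other two. For large $\Omega$ these three items are never disputed on the square, and their free values can be chosen so that the three rows have the same sum. Normalization then only multiplies $g$ by a constant, and we ignore it. There are $5q+6$ items.

On the square, the vertices of $\G$ are the crossings of the lines, and the arcs join consecutive crossings. Adding up the prices gives
\[
g=\Omega+\frac{\varepsilon}{5}f(s,t)+O(\varepsilon^2),
\]
and the same expansion holds for the one-sided derivatives. Here $f$ is piecewise linear, with slope $-\sigma_{2k}$ in $s$ for $k<s<k+1$ and slope $-\sigma_{2k+1}$ in $t$ for $k<t<k+1$, where $0\le k\le q$. All the slopes of $f$ are negative, so an arc on which $s$ or $t$ decreases is never chosen.

Start at $(0,0)$ and consider the staircase $(0,0),(1,0),(1,1),(2,1),\dots,(q,q)$. On its leg number $r=0,\dots,2q-1$ the slope of $f$ is $-\sigma_r$. The vertices on a leg are at distances $0,\eta,1/q,2/q,\dots,1$ from its beginning, so each leg has $q+1$ arcs. Each of these vertices lies on exactly two lines. At every vertex of leg $r$ but the last, there is thus one descending arc besides the next arc of the leg.

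At distances $0$ and $\eta$ the other arc is parallel to an axis and has length $\eta$. It lowers $f$ by $\eta\sigma_{r+1}$, against at least $\eta\sigma_r$ on the leg. At the remaining vertices the other arc is diagonal, and it ends when both coordinates have grown by $\eta$. It lowers $f$ by $\eta(\sigma_r+\sigma_{r+1})$, against $3\eta\sigma_r$ on the leg. So the simple rule follows the staircase.

On an arc along which player $i$ moves, the logarithm of her weight relative to the others changes by $1/(\beta_i(1-\beta_i))$ per unit of $\beta_i$. Since $\beta=(1/4,1/4,1/2)+O(\varepsilon)$, this factor tends to $16/3$ on arcs parallel to an axis and to $4$ on diagonals. Up to a common factor, the limiting rate of descent is $\frac{16}{3}\sigma_r$ on the leg, against $\frac{16}{3}\sigma_{r+1}$ or $4(\sigma_r+\sigma_{r+1})=5\sigma_r$ on the other arc. So the steepest descent rule also follows the staircase.
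\end{proof}

\subsection{A randomized algorithm}

In the last example the descent crosses the same diagonals again and again. A remedy is to stay on one of them until $g$ is minimized there, since it can never be met afterwards. Recursion on a randomly chosen facet is the idea of Kalai \cite{k92} and of Matou\v sek, Sharir and Welzl \cite{msw96}. To obtain a linear bound we interrupt the recursive calls at random times of doubling range, and let each call supply the constraint for the next one.

\begin{defin}
A {\bf wall} $W$ consists of an item $j$ and a pair of distinct players $\{i,k\}$. A vertex $\gamma$ lies on $W$ if $ij,kj\in E(\gamma)$. A list $\W$ of walls is {\bf admissible} if its pairs are distinct and form a forest on $N$. Its {\bf rank} is $n-1-|\W|$, and $V(\W)$ is the set of vertices that lie on all its walls.
\end{defin}

There are $m\binom n2$ walls. A list of rank zero fixes all the ratios of the weights, so $V(\W)$ then has at most one element. If the rank is positive, every vertex lies on some wall $W$ for which $\W+W$ is admissible, because its dispute graph is connected. By Theorem \ref{th:locglob}, a vertex of $V(\W)$ either minimizes $g$ on $V(\W)$ or has a descending arc within $V(\W)$, and the two cases can be told apart locally.

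The procedure $\mathrm{Desc}(\W)$ starts at a vertex of $V(\W)$. As long as there is a descending arc within $V(\W)$, it performs a \emph{chain}, which consists of the following levels.
\begin{itemize}
\item \emph{Level $0$.} Follow such an arc. Give the step a \emph{label} $W_1$: a wall on which the new vertex lies and for which $\W+W_1$ is admissible.
\item \emph{Level $\ell=1,2,\dots$} Draw $J$ uniformly from $\{1,\dots,2^\ell\}$, and call $\mathrm{Desc}(\W+W_\ell)$ from the current vertex with fresh random bits. As soon as the steps of this call have shown $J$ distinct labels, interrupt it, let $W_{\ell+1}$ be the $J$-th of them, and go to level $\ell+1$. If the call ends earlier, the chain is over.
\end{itemize}
The steps of a call include those of all the calls nested in it. A label that extends a list admissibly also extends each of its sublists admissibly, so $\W+W_{\ell+1}$ is admissible. Every chain and every change of level involves a step, so the procedure is finite. Unless interrupted, it ends at a minimum of $g$ on $V(\W)$.

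\begin{description}
\item[Beginning] Take any vertex of $\G$.
\item[Body] Run $\mathrm{Desc}(\varnothing)$.
\item[End] Compute a PO-EQ allocation on the last face.
\end{description}

\begin{theo}\label{th:rand}
The randomized algorithm is a local descent that always ends at an optimal vertex. From any starting vertex, its expected number of steps is at most $1536^{\,n-1}n(n-1)\,m$.
\end{theo}
\begin{proof}
Only the bound remains to be shown. We prove the following by induction on $d$.

\medskip\noindent{\bf Claim.} Let $\W$ have rank $d$ and let $K=2^h$ with $h\ge0$ an integer. Run $\mathrm{Desc}(\W)$ from any vertex of $V(\W)$, and stop it if it shows a $K$-th distinct label. The expected number of steps is at most $1536^dK$.

\medskip
The theorem follows by taking the least $K>m\binom n2$. For $d=0$ there are no steps. Let $d\ge1$ and $C=1536^{d-1}$. For a possible label $W$, let $v(W)$ be the minimum of $g$ on $V(\W+W)$.

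We give a \emph{score} to each chain of $\mathrm{Desc}(\W)$ itself. If the chain lowers $g$ from $g_0$ to $g_1$, its score is the sum of
\begin{itemize}
\item the number of labels that appear for the first time in the run during this chain;
\item the number of labels $W$ shown by the run up to the end of this chain that satisfy $g_1\le v(W)<g_0$;
\item $K$, if the run is stopped during this chain.
\end{itemize}
The intervals $[g_1,g_0)$ of different chains are disjoint, so the total score is at most $3K$. It therefore suffices to show that, given the past, the expected number of steps of a chain is at most $512\,C$ times its expected score.

Fix a chain and condition on the past. Let $\pi_\ell$ be the probability that level $\ell$ is begun, and $c_\ell=\pi_\ell-\pi_{\ell+1}$ the probability that it is the last one. No level is begun once the run is stopped. Put
\[
k_\ell=\min(2^\ell,K),\qquad A=\sum_{\ell\ge0}\pi_\ell k_\ell,\qquad B=\sum_{\ell\ge0}c_\ell k_\ell .
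\]

\emph{The steps.} The call at level $\ell\ge1$ does not go beyond its own $k_\ell$-th distinct label. By induction it takes at most $Ck_\ell$ steps in expectation. Level $0$ takes one step. So the chain takes at most $CA$ steps in expectation.

Summing a geometric series gives $\sum_{\ell\le h}\pi_\ell k_\ell\le2B$. To pass from a level $\ell>h$ to the next one we must have drawn $J<K$, so $\pi_{\ell+1}\le\pi_\ell/2$. Hence $\sum_{\ell>h}\pi_\ell k_\ell\le2\pi_{h+1}K\le2B$, and
\begin{equation}\label{eq:AB}
A\le4B .
\end{equation}

\emph{The score.} Suppose that level $\ell$ is begun. Condition on all that precedes it and on the random bits of its call, but not on $J$. Let $U_1,\dots,U_L$ be the distinct labels that the call would show if left to run, in order of appearance and truncated after $2^\ell$ terms. For $\ell=0$ take $L=J=1$ and $U_1=W_1$. Call $U_i$ \emph{old} if the run has shown it before this level, and \emph{new} otherwise. The \emph{merit} of an index $i\le L$ is
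\begin{itemize}
\item the number of new labels among $U_1,\dots,U_i$, if $U_i$ is new;
\item the number of old labels $U$ among $U_1,\dots,U_L$ with $v(U)\ge v(U_i)$, if $U_i$ is old.
\end{itemize}
For any real $r\ge0$, at most $r$ indices of each kind have merit at most $r$. Take $r=k_\ell/32$ and remove the conditioning. The probability that level $\ell+1$ is begun, and that the index $J$ drawn at level $\ell$ has merit at most $k_\ell/32$, is at most $\pi_\ell/16$.

Now suppose that level $\ell+1$ is the last one. If the run is stopped in it, the score is at least $K$. Otherwise its call ends, and $g_1=v(U_J)$. Every $U_i$ has $v(U_i)<g_0$, because it labels a step of a descent within $V(\W)$ from the first vertex of the chain. So the score is at least the merit of $J$: through its first term if $U_J$ is new, and through its second term if $U_J$ is old. Finally, level $0$ is the last one only if the run is stopped there.

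Using $k_\ell\ge k_{\ell+1}/2$ and \eqref{eq:AB}, the expected score is at least
\[
Kc_0+\sum_{\ell\ge0}\frac{k_\ell}{32}\Bigl(c_{\ell+1}-\frac{\pi_\ell}{16}\Bigr)
\ \ge\ \frac{B}{64}-\frac{A}{512}\ \ge\ \frac{A}{512}.
\]
Summing over the chains, the expected number of steps is at most $512\,C\cdot3K=1536^dK$.
\end{proof}

\subsection{A deterministic algorithm}

To avoid the exponential dependence on $n$, we carry an allocation along the descent and transfer disputed items towards a poor player, as the Adjusted Winner does. Guiding dual simplex steps by a scaled flow goes back to \cite{opt93,gjl02}, and our accounts are related to the arc imbalances of \cite{gjo97}. Here an account belongs to a pair of players and pools all the items that pass between them. This makes the number of rounds in a stage independent of $m$.

The algorithm keeps a vertex $\gamma$, a spanning tree $T$ of $D(\gamma)$, an allocation $\X$ supported on $T$, and two numbers $\lambda,\delta$ such that
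\begin{equation}\label{eq:inv}
\lambda\le\min_ia_i(\X)\le g^*\le g(\gamma)\le\lambda+\delta .
\end{equation}

\begin{description}
\item[Beginning] Take any vertex and any $T$, and give each item to one of its neighbors in $T$. Set $\lambda=0$ and $\delta=1$.
\item[Body] While $\gamma$ is not optimal, perform a \emph{stage}.
\begin{itemize}
\item Give every player the \emph{guarantee} $\rho_i=\lambda$.
\item For $t=1,\dots,n$, run the \emph{turn} of player $t$, described below, until $a_t(\X)\ge\lambda+\delta/3$. Then set $\rho_t=\lambda+\delta/3$.
\item If at any moment $g(\gamma)\le\lambda+2\delta/3$, abandon the current and the remaining turns. If this does not happen, add $\delta/3$ to $\lambda$ after the last turn. In both cases, replace $\delta$ with $2\delta/3$.
\end{itemize}
\item[End] Compute a PO-EQ allocation on the last face.
\end{description}

At the start of the turn of $t$, scale $\gamma$ so that $\gamma_t=1$, put $\Delta=\delta/(6n^2)$, and open an \emph{account} $\varphi_{ki}=0$ for each ordered pair of distinct players. The \emph{surplus} of player $i$ is $w_i=\gamma_i(a_i(\X)-\rho_i)$.

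The turn is divided into \emph{rounds}. Each round starts with the coalition $C=\{t\}$, and every player who joins $C$ has a \emph{sponsor} among the earlier members. We write $Z$ for $C$ together with the items adjacent to $C$ in $T$. A round repeatedly performs the first applicable operation of the following list. The conditions for ending or abandoning the turn are checked before each operation.

\begin{description}
\item[Settle] Some $s\in C\setminus\{t\}$ has $w_s\ge2n\Delta$. Start from $k=s$. While $k\ne t$ and the account $\varphi_{ki}$ with her sponsor $i$ equals $\Delta$, reset this account to zero and replace $k$ with $i$. The round ends.
\item[Transfer] Some item $j\in Z$ and some player $k\notin C$ have $x_{kj}>0$. Let $i\in C$ be a neighbor of $j$ in $T$, and let
\[
\omega=\min\{p_jx_{kj},\ w_k,\ \Delta-\varphi_{ki}\}.
\]
Move the share $\omega/p_j$ of item $j$ from $k$ to $i$, and add $\omega$ to $\varphi_{ki}$. If $x_{kj}$ is still positive, $k$ joins $C$ with sponsor $i$.
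\item[Pivot] Choose a component $S$ of $T-Z$ with $\ex(S)>0$, and multiply its weights by the number $\tau$ of \eqref{eq:tau}. In $T$, replace the edge between $S$ and $Z$ with a pair that attains \eqref{eq:tau}.
\end{description}

\begin{lem}\label{lem:round}
The operations are well defined. They keep $T$ a spanning tree of $D(\gamma)$ that supports $\X$, and they preserve $w_i\ge0$, $0\le\varphi_{ki}\le\Delta$ and $\gamma_t=1$. A pivot either leaves $\gamma$ unchanged or is a descending step in $\G$. A round has at most $m(n-1)$ pivots and $O(mn)$ operations.
\end{lem}
\begin{proof}
In a transfer both $kj$ and $ij$ belong to $T\subseteq E(\gamma)$. So $w_k$ falls by $\omega$, $w_i$ rises by $\omega$, and the invariants are preserved. The set $Z$ is always connected in $T$, since a player joins through an item of $Z$ and no edge inside $Z$ is removed.

Consider a pivot. No transfer applies, so the members of $C$ hold exactly the items of $Z$, and
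\[
\ex(Z)=\sum_{i\in C}\gamma_i\bigl(a_i(\X)-g(\gamma)\bigr).
\]
The turn is still running, so $g(\gamma)>\lambda+2\delta/3$ and $a_t(\X)<\lambda+\delta/3$. The term of $t$ is thus below $-\delta/3=-2n^2\Delta$. Any other term is at most $w_i$, because $\rho_i<g(\gamma)$, and $w_i<2n\Delta$ because no settlement applies. Hence $\ex(Z)<0$, and some component $S$ of $T-Z$ has positive excess.

Exactly one edge $kj$ of $T$ joins $S$ to $Z$. By the definition of $Z$ it has $j\in Z$ and $k\notin C$, so $x_{kj}=0$. Both $S$ and its complement are connected in $T$. If $\tau=1$, only the tree changes. If $\tau<1$, Lemma \ref{lem:move} gives a descending step. In both cases the new tree spans the new dispute graph and supports $\X$, and the weights in $C$ do not change.

During a round $Z$ only grows. A pivot removes a pair $kj$ with $k\ne t$ and $j\in Z$, and it inserts a pair whose item is not yet in $Z$. So no pair is removed twice, which bounds the pivots. A transfer either enlarges $C$ or empties a share of a player outside $C$, and such players receive nothing. This bounds the transfers.
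\end{proof}

Since surpluses stay nonnegative, every stage preserves \eqref{eq:inv}. Let
\[
\kappa=\max\{a_{ij}/a_{kj}:i,k\in N,\ j\in M\}.
\]

\begin{lem}\label{lem:turn}
A turn has at most $4n^2(1+\ln\kappa)$ rounds.
\end{lem}
\begin{proof}
Define
\[
r_i=w_i+\sum_{k\ne i}(\varphi_{ik}-\varphi_{ki}),\qquad
\Phi=r_t+\sum_{i\ne t}\min(r_i,n\Delta).
\]
We have $|r_i-w_i|\le(n-1)\Delta$. At the start of the turn $\Phi\ge0$. While the turn runs, $w_t<2n^2\Delta$, and so $\Phi<3n^2\Delta$. A transfer changes no $r_i$.

\emph{A settlement raises $\Phi$ by $\Delta$.} A member of $C$ gives nothing away and keeps her weight until the round ends. Suppose that the account of a member $k\ne t$ with her sponsor is below $\Delta$. Then she joined with $w_k=0$, so she had $r_k\le(n-1)\Delta$, and $r_k$ has not changed since. Player $s$ has $r_s\ge(n+1)\Delta$, so her account with her sponsor is full. The settlement therefore lowers $r_s$ by $\Delta$, raises $r_k$ by $\Delta$ for the player $k\ne s$ at whom it stops, and changes no other $r_i$. The term of $s$ in $\Phi$ is unaffected. Either $k=t$ or $r_k$ was at most $(n-1)\Delta$, so the term of $k$ grows by $\Delta$.

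\emph{The pivots lower $\Phi$ by at most $4n^2\Delta\ln\kappa$ in all.} A pivot multiplies $w_i$ by $\tau$ for the players in $S$ and leaves $c_i=r_i-w_i$ unchanged. We have
\[
\min(r_i,n\Delta)=c_i+\min(w_i,n\Delta-c_i),\qquad 0<n\Delta-c_i<2n\Delta .
\]
So the term of each player in $S$ falls by at most $2n\Delta(1-\tau)\le2n\Delta\ln(1/\tau)$. At a vertex every player $i$ has an edge $ij$, and then $\gamma_k/\gamma_i\le a_{ij}/a_{kj}\le\kappa$ for all $k$. Hence all the weights stay in $[1/\kappa,\kappa]$ during the turn. They never increase, so the numbers $\ln(1/\tau)$ that affect a given player add up to at most $2\ln\kappa$.

There are thus fewer than $3n^2+4n^2\ln\kappa$ settlements, and every round but the last ends with one.
\end{proof}

\begin{theo}\label{th:det}
The deterministic algorithm is a local descent. From any starting vertex, the following hold.
\begin{enumerate}[(i)]
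\item The first $\nu$ stages take at most $4mn^4(1+\ln\kappa)\,\nu$ steps. After them $\X$ is PO, and both $g(\gamma)$ and $\min_ia_i(\X)$ are within $(2/3)^\nu$ of $g^*$.
\item If all the valuations are integer multiples of $1/P$, the algorithm reaches an optimal vertex in $O(mn^5\log^2P)$ steps, and it returns an exact PO-EQ allocation in time polynomial in $m$, $n$ and $\log P$.
\end{enumerate}
\end{theo}
\begin{proof}
The operations read only valuations on the current tree. Whether $\tau=1$ is seen from $D(\gamma)$, and the entering pair is taken from the dispute graph of the vertex reached. The optimality test is the flow problem on $D(\gamma)$. So the algorithm is local, and it is a descent by Lemma \ref{lem:round}.

$(i)$ A stage has at most $n$ turns. Apply Lemmas \ref{lem:round} and \ref{lem:turn}, and \eqref{eq:inv}.

$(ii)$ Let $\gamma$ be a vertex, and root a spanning tree of $D(\gamma)$ at player 1. Each other player $k$ has a parent item $j(k)$, whose parent is a player $i$, and $\gamma_k/\gamma_i=a_{i,j(k)}/a_{k,j(k)}$. If we scale so that $\gamma_1=\prod_{k\ne1}Pa_{k,j(k)}$, every weight becomes a product of $n-1$ integers between $1$ and $P$. Hence $g(\gamma)$ is a fraction with denominator at most $nP^n$. The value $g^*$ is also taken at a vertex, so a vertex that is not optimal has
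\[
g(\gamma)-g^*\ge(nP^n)^{-2}.
\]
Since $P\ge m\ge2$, part $(i)$ shows that $O(n\log P)$ stages suffice. As $\kappa\le P$, the bound on the steps follows.

The number of operations is polynomial, and each takes polynomially many arithmetic operations. With $\gamma_t=1$, the weights and the prices have $O(n\log P)$ bits, and so do $\lambda$, $\delta$, $\Delta$ and the guarantees. The entries of $\X$ and $\varphi$ lie in $[0,1]$. Each operation updates them by an affine map whose coefficients have polynomial size, so it adds only polynomially many bits to their common denominator. All the numbers therefore keep polynomial size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{b84} Balinski, M. L. The Hirsch Conjecture for Dual Transportation Polyhedra. Mathematics of Operations Research 9 (1984), no. 4, 629--633.

\bibitem{b05} Barbanel, J. B. The Geometry of Efficient Fair Division. Cambridge University Press (2005).

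\bibitem{bt96} Brams, S. J.; Taylor, A. D. Fair Division: From Cake-Cutting to Dispute Resolution. Cambridge University Press (1996).

\bibitem{d01} Dall'Aglio, M. The Dubins--Spanier Optimization Problem in Fair Division Theory. Journal of Computational and Applied Mathematics 130 (2001), 17--40.

\bibitem{ddm} Dall'Aglio, M.; Di Luca, C.; Milone, L. Characterizing and Finding the Pareto Optimal Equitable Allocation of Homogeneous Divisible Goods Among Three Players. arXiv:1606.01028 (2016). Theorem numbers refer to this version. See also Operations Research and Decisions 27 (2017), no. 3, 35--50.

\bibitem{ds04} Develin, M.; Sturmfels, B. Tropical Convexity. Documenta Mathematica 9 (2004), 1--27.

\bibitem{gjl02} Goldfarb, D.; Jin, Z.; Lin, Y. A Polynomial Dual Simplex Algorithm for the Generalized Circulation Problem. Mathematical Programming 91 (2002), 271--288.

\bibitem{gjo97} Goldfarb, D.; Jin, Z.; Orlin, J. B. Polynomial-Time Highest-Gain Augmenting Path Algorithms for the Generalized Circulation Problem. Mathematics of Operations Research 22 (1997), 793--802.

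\bibitem{k92} Kalai, G. A Subexponential Randomized Simplex Algorithm. Proceedings of the 24th ACM Symposium on Theory of Computing (1992), 475--482.

\bibitem{ltf26} Li, Y.; Tang, J.; Fang, C. Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations. arXiv:2612.15390 (2026).

\bibitem{msw96} Matou\v sek, J.; Sharir, M.; Welzl, E. A Subexponential Bound for Linear Programming. Algorithmica 16 (1996), 498--516.

\bibitem{opt93} Orlin, J. B.; Plotkin, S. A.; Tardos, \'E. Polynomial Dual Network Simplex Algorithms. Mathematical Programming 60 (1993), 255--276.

\bibitem{w85} Weller, D. Fair Division of a Measurable Space. Journal of Mathematical Economics 14 (1985), 5--17.

\bibitem{z84} Zemel, E. An $O(n)$ Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems. Information Processing Letters 18 (1984), 123--128.

\end{thebibliography}
\end{document}
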